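\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tp}{\mathrm{t}}
\newcommand{\bt}{\mathrm{b}}

\title{Optimal Sketches for the Nadaraya--Watson Estimator\\ with LSH Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression is expensive because every prediction depends on the whole dataset. For kernels that are collision probabilities of a locality-sensitive hash (LSH), Daghaghi, Coleman, Geordie and Shrivastava proposed to replace the data by an array of additive counters, and stated an error bound that does not depend on the query. We show that no sketch can meet that bound for all LSH kernels, and we determine the best one that can be met. For labels bounded by $B$, error $\epsilon$, failure probability $\delta$ and queries of kernel density at least $\mu$,
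\[
\Theta\Big(\frac{B^2}{\epsilon^2\mu}\log\frac1\mu\log\frac1\delta\Big)
\]
real additive counters suffice for every LSH kernel and are necessary for some. The RACE sketch, on which their proposal is built, has a size bound quadratic in $1/\mu$. We also find the optimal number of bits of an unrestricted sketch for every hash range $W\ge3$. When queries are drawn from the data, no density assumption is needed, and mean squared error $\epsilon^2$ costs $\Theta(B^2\epsilon^{-2}W\log W)$ bits.
\end{abstract}

\section{Introduction}

Large training sets have created a demand for cheap models that can be fitted in a single pass. One use of such a model is to predict the loss of a neural network on an incoming example, so that training can concentrate on the informative examples. The Nadaraya--Watson estimator is a natural candidate, but it must keep all of the data.

Daghaghi et al.~\cite{nws} address this with the \emph{Nadaraya--Watson sketch} (NWS). It consists of two RACE arrays~\cite{race}, one for the numerator of the estimator and one for the denominator. The NWS is linear in the data, so points can be inserted, reweighted or deleted, and two sketches can be merged by addition. The main theorem of~\cite{nws} states that $O(B^4\epsilon^{-2}\log(1/\delta))$ rows give error $\epsilon$ at any query.

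That statement leaves out a parameter. A query whose kernel density is $\mu$ may meet the data in only a $\mu$ fraction of the rows, and we will see that the theorem is false as written. The natural scale of the problem is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{B^2}{\epsilon^2\mu}\log\frac1\delta .
\end{equation}
For a hash with $W$ buckets, the analysis of RACE gives a linear sketch with $O(\Lambda\min\{W,1/\mu\})$ counters. Random sampling and space-efficient hashing-based estimators~\cite{biw} keep $O(\Lambda)$ data points, so their size grows with the dimension. We ask how small a sketch can be if its size may depend on neither the dimension nor the number of points.

\medskip\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We give a counterexample to the bound of~\cite{nws}, for the kernel used in their experiments (Proposition~\ref{prop:false}). The correct worst-case number of rows for the NWS is $\Theta(\Lambda)$ (Corollary~\ref{cor:rows}).
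\item For every LSH kernel we construct a linear sketch with $O(\Lambda\log(1/\mu))$ counters (Theorem~\ref{thm:main} and Corollary~\ref{cor:size}). The overhead $1/\mu$ of RACE becomes $\log(1/\mu)$.
\item We prove a matching lower bound, jointly in $B,\epsilon,\delta$ and $\mu$, even for counters of infinite precision (Theorem~\ref{thm:lower}). The same tight bound holds for density estimation (Corollary~\ref{cor:kde}). For sketches that need not be linear, the optimum is $\Theta(\Lambda\log\min\{W,1/\mu\})$ bits for every $W\ge3$ (Theorems~\ref{thm:bits} and~\ref{thm:lower}).
\item For queries drawn from the data we prove an optimal guarantee with no density assumption (Theorems~\ref{thm:avg} and~\ref{thm:avglower}).
\end{enumerate}

\section{Background}

We first fix the estimator, the class of kernels and the model of a sketch. Logarithms are natural unless a base is shown.

\subsection{Nonparametric Regression}

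A dataset $D$ is a finite list of points $x_i$ with labels $y_i\in[-B,B]$ and weights $w_i>0$. Unweighted data have $w_i=1$. We write $\E_D$ for the average over a pair $(x,y)$ drawn in proportion to its weight. For a kernel $k$ and a query $q$, put
\[
g_\bt(q)=\E_D\,k(x,q),\qquad g_\tp(q)=\E_D[y\,k(x,q)],\qquad \hat f(q)=\frac{g_\tp(q)}{g_\bt(q)} .
\]
The subscripts stand for bottom and top. The \emph{density} of $q$ is $g=g_\bt(q)$, and $\hat f$ is the Nadaraya--Watson estimator. Dividing the labels and $\epsilon$ by $B$, we take $B=1$ in all algorithms and proofs.

\subsection{Locality-Sensitive Hashing}

\begin{definition}
An \emph{LSH family with $W$ buckets} is a distribution over functions $h$ from a domain to a set of size at most $W$. We allow $W=\infty$, meaning a countable range. Its kernel is $k(x,q)=\Pr[h(x)=h(q)]$.
\end{definition}

Examples are signed random projections (SRP), MinHash, and the schemes for the kernels $e^{-\|x-q\|_p}$, $1\le p\le2$, on bounded regions~\cite{biw,gw}. Our lower bounds use \emph{coordinate sampling}: the domain is a set of strings of length $m$, and $h(x)=x_j$ for a uniform $j\in[m]$.

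\subsection{RACE and Nadaraya--Watson Sketches}

\begin{definition}\label{def:sketch}
A \emph{sketch} draws a seed $\omega$ independently of the data, maps $(\omega,D)$ to a summary $S$, and answers $q$ by a measurable function $\tilde f(q)$ of $(\omega,S,q)$. It is \emph{linear with $n$ counters} if $S=\sum_iw_i\Phi_\omega(x_i,y_i)$ for a map $\Phi_\omega$ into $\mathbb R^n$. It is \emph{$(\epsilon,\delta,\mu)$-accurate} if
\[
\Pr\big[|\tilde f(q)-\hat f(q)|\le\epsilon\big]\ge1-\delta
\quad\text{for every $D$ and every $q$ with }g_\bt(q)\ge\mu .
\]
\end{definition}

As in~\cite{race}, size refers to the summary. The seed, which contains the hash functions, is not counted. Throughout we assume $\epsilon/B,\delta,\mu\in(0,1/8]$.

Each of the $R$ rows of the NWS has its own hash function and stores the count and the label sum of each bucket. A query reads its bucket in each row, forms median-of-means estimates $S_\tp$ and $S_\bt$, and returns $S_\tp/S_\bt$, or $0$ if $S_\bt=0$. The main theorem of~\cite{nws} asserts that, conditionally on $S_\bt>0$,
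\begin{equation}\label{eq:claim}
\Pr\big[|S_\tp/S_\bt-\hat f(q)|\le\epsilon\big]\ge1-\exp\Big(-\frac{R\epsilon^2}{32B^2(B+1+\epsilon)^2}\Big).
\end{equation}
Its proof applies the RACE error bound with $\sum_ik(x_i,q)$ where that bound has $\sum_i\sqrt{k(x_i,q)}$. The gap cannot be repaired.

\begin{proposition}\label{prop:false}
Fix $R$ and the number $p$ of SRP bits. There are two-point datasets in the plane, with $B=1$, on which the NWS has error $1/2$ with probability arbitrarily close to $1$, with or without conditioning on $S_\bt>0$.
\end{proposition}
\begin{proof}
Let $q=(1,0)$, and let $x^+,x^-$ be the unit vectors at polar angles $\pm\pi(1-t)$, where $0<t<1/2$. Give them labels $1$ and $0$, so $\hat f(q)=1/2$. In each row, $q$ collides with each point with probability $t^p$. It almost surely does not collide with both, because $-q$ is a positive combination of $x^+$ and $x^-$.

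Let $E$ be the set of rows with a collision, and $E^+\subseteq E$ the rows where it is with $x^+$. Then $S_\bt$ and $S_\tp$ are the medians of means of the indicator vectors of $E$ and $E^+$. Let $r_0\ge1$ be the least size of a set whose indicator has a positive median of means. As $t\to0$, we have $\Pr[|E|=r_0\mid S_\bt>0]\to1$. On this event either $E^+=E$ and the answer is $1$, or $|E^+|<r_0$ and the answer is $0$. If $S_\bt=0$, the answer is also $0$.
\end{proof}

\section{Algorithm}

A row of the NWS stores a whole histogram, although one sample from that histogram would give the same worst-case guarantee. Our sketch extracts such a sample from $O(\log(1/\mu))$ linear measurements. The extraction sometimes reports a wrong bucket. Making this event negligible would cost a further $\log(1/\epsilon)$ measurements per row, so we instead cancel its expected contribution exactly, using a few uncompressed rows.

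\medskip\noindent\textbf{Codes:} Let $\ell=\lceil\log_2(2/\mu)\rceil$. A \emph{code} is $F=\phi\circ h$, where $h$ is drawn from the LSH family and $\phi$ assigns independent uniform strings in $\{0,1\}^\ell$ to the buckets. A \emph{cell} is a pair $j=(z,s)\in\{0,1\}^\ell\times\{\pm1\}$. There are at most $8/\mu$ cells. The \emph{histogram} of $D$ under $F$ is the probability vector
\[
a_{(z,s)}=\E_D\Big[\one\{F(x)=z\}\,\frac{1+sy}2\Big].
\]
Let $\psi(z,z')$ be $1$ if $z=z'$, be $-1$ if $z$ and $z'$ differ in the last bit only, and be $0$ otherwise. The query defines two coefficient vectors, each with four nonzero entries:
\[
c^\bt_{(z,s)}(F)=\psi(z,F(q)),\qquad c^\tp_{(z,s)}(F)=s\,\psi(z,F(q)).
\]

\noindent\textbf{Dictionaries:} Let $L=\lceil C_0\log(6/\mu)\rceil$, where $C_0$ is the absolute constant of Lemma~\ref{lem:sampler}. A \emph{dictionary} assigns to each cell $j$ the arrival times $\Gamma_{j,1}<\Gamma_{j,2}<\cdots$ of a unit-rate Poisson process and standard Gaussian vectors $\xi_{j,1},\xi_{j,2},\ldots\in\mathbb R^L$, all independent. For a probability vector $a$ on the cells, define
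\begin{equation}\label{eq:sampler}
v_j=\sum_{i\ge1}\frac{\xi_{j,i}}{\Gamma_{j,i}},\qquad
Z=\sum_ja_jv_j,\qquad
T_j=\one\{\cos(Z,\xi_{j,1})\ge0.8\},\qquad
J=\arg\max_j\frac{a_j}{\Gamma_{j,1}} .
\end{equation}
Here $\cos$ is the cosine of the angle between two vectors. The series converges almost surely because $\sum_i\Gamma_{j,i}^{-2}<\infty$. The test $T_j$ can be evaluated from any positive multiple of $Z$, whereas $J$ requires $a$ itself.

\medskip
The sketch consists of independent \emph{blocks}, built by Algorithm~\ref{alg:build} and read by Algorithm~\ref{alg:query}. Put $M=\lceil1/\mu\rceil$.

\begin{algorithm}[ht]
\caption{Construct one block}\label{alg:build}
\begin{algorithmic}[1]
\STATE \textbf{Seed:} independent codes $F_0,\dots,F_M$ and dictionaries $\mathcal P_1,\dots,\mathcal P_M,\mathcal P'_1,\dots,\mathcal P'_M$
\STATE Set an array $A$, indexed by cells, and vectors $Z_1,\dots,Z_M\in\mathbb R^L$ to zero
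\FOR{$(x,y,w)\in D$ and $s\in\{\pm1\}$}
\STATE $u\gets w(1+sy)/2$
\STATE Add $u$ to $A[F_0(x),s]$
\STATE For $r=1,\dots,M$, add $u\,v_{(F_r(x),s)}$ to $Z_r$, with $v$ taken from $\mathcal P_r$
\ENDFOR
\STATE \textbf{return} $(A,Z_1,\dots,Z_M)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Query one block, for $\star\in\{\tp,\bt\}$}\label{alg:query}
\begin{algorithmic}[1]
\FOR{$r=1,\dots,M$}
\STATE $X_r\gets\sum_jc_j^\star(F_r)\,T_j$, with the tests $T_j$ computed from $Z_r$ and $\mathcal P_r$
\STATE Compute tests $T'_j$ and a cell $J'$ by~\eqref{eq:sampler} from $a=A/\|A\|_1$ and $\mathcal P'_r$
\STATE $X'_r\gets\sum_{j\ne J'}c_j^\star(F_0)\,T'_j$
\ENDFOR
\STATE \textbf{return} $Y_\star=\frac1M\sum_r(X_r-X'_r)$
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Take an odd number $G$ of groups, each of $\lceil CB^2/\epsilon^2\rceil$ blocks, and let $S_\star$ be the median of the group means of $Y_\star$. For every LSH family, every dataset and every query of density at least $\mu$,
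\[
\Pr\Big[\Big|B\,\frac{S_\tp}{S_\bt}-\hat f(q)\Big|\le\epsilon\Big]\ge1-2e^{-G/8}.
\]
\end{theorem}

The proof uses one lemma about codes and one about dictionaries.

\begin{lemma}\label{lem:code}
Let $a$ be the histogram under a random code $F$. For $\star\in\{\tp,\bt\}$,
\[
\E\sum_jc_j^\star(F)\,a_j=g_\star(q),\qquad \E\sum_j|c_j^\star(F)|\,a_j\le g+\mu .
\]
\end{lemma}
\begin{proof}
Write $\psi_x=\psi(F(x),F(q))$. Then $\sum_jc^\bt_ja_j=\E_D\psi_x$, $\sum_jc^\tp_ja_j=\E_D[y\psi_x]$ and $\sum_j|c^\star_j|a_j=\E_D|\psi_x|$. If $h(x)=h(q)$, then $\psi_x=1$. Otherwise, over the choice of $\phi$, it takes each of the values $\pm1$ with probability $2^{-\ell}\le\mu/2$.
\end{proof}

\begin{lemma}\label{lem:sampler}
For a suitable absolute constant $C_0$ there is a number $\beta\in[1/25,1]$, depending only on $L$, such that for every probability vector $a$ and every cell $j$,
\[
\Pr[T_j=1,\ J=j]=\beta a_j,\qquad \Pr[T_j=1,\ J\ne j]\le\mu .
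\]
\end{lemma}
\begin{proof}
For $a_j>0$, the points $\Gamma_{j,i}/a_j$ form a Poisson process of rate $a_j$. Their union is a unit-rate process $\bar\Gamma_1<\bar\Gamma_2<\cdots$. The cells from which its points come are i.i.d.\ with law $a$ and independent of $(\bar\Gamma_i)$. The first of these cells is $J$. Let $\bar\xi_i$ be the Gaussian vector attached to $\bar\Gamma_i$. Given all arrival times, the $\bar\xi_i$ are i.i.d.\ standard Gaussians. Moreover
\[
Z=\sum_i\bar\xi_i/\bar\Gamma_i\quad\text{almost surely},
\]
since a Gaussian series with square-summable coefficients has the same $L^2$ limit in every order. As $\xi_{J,1}=\bar\xi_1$, the test $T_J$ is a function of $(\bar\Gamma_i,\bar\xi_i)_i$. It is therefore independent of $J$, and $\beta=\Pr[T_J=1]$ does not depend on $a$. This proves the identity.

Now condition on all arrival times. Put $\sigma^2=\sum_i\bar\Gamma_i^{-2}$ and $\rho_j=a_j/(\sigma\Gamma_{j,1})$. The coordinates of $(Z/\sigma,\xi_{j,1})$ are $L$ independent pairs of standard Gaussians with correlation $\rho_j$. Squares and products of standard Gaussians are uniformly subexponential. By Bernstein's inequality there is an absolute $C_0$ such that, with probability at least $1-6e^{-L/C_0}\ge1-\mu$, the three numbers
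\[
\|Z/\sigma\|^2/L,\qquad\|\xi_{j,1}\|^2/L,\qquad\langle Z/\sigma,\xi_{j,1}\rangle/L
\]
are within $0.04$ of $1$, $1$ and $\rho_j$. Suppose this happens.

If $j\ne J$, then $\rho_j\le\rho_J$ and $\rho_j^2+\rho_J^2\le1$, so $\rho_j\le1/\sqrt2$. The cosine is then at most $(0.71+0.04)/0.96<0.8$, which proves the inequality. If $j=J$ and $\rho_J\ge0.9$, the cosine is at least $0.86/1.04>0.8$. Hence $\beta\ge(1-\mu)\Pr[\rho_J\ge0.9]$.

Finally, $\rho_J^{-2}-1=\bar\Gamma_1^2\sum_{i\ge2}\bar\Gamma_i^{-2}$. Given $\bar\Gamma_1$, this has mean $\bar\Gamma_1^2\int_{\bar\Gamma_1}^\infty u^{-2}\,du=\bar\Gamma_1$. When $\bar\Gamma_1\le0.1$, Markov's inequality gives $\rho_J^{-2}\le1.2$, and so $\rho_J\ge0.9$, with probability at least $1/2$. Thus $\beta\ge\frac78\cdot\frac12(1-e^{-0.1})\ge\frac1{25}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\star$ and one block. The vector $Z_r$ is a positive multiple of the vector $Z$ in~\eqref{eq:sampler} for the histogram under $F_r$. The pairs $(F_r,\mathcal P_r)$ and $(F_0,\mathcal P'_r)$ have the same law, so $\E X'_r$ equals the expected contribution to $X_r$ of the cells $j\ne J$. The two lemmas give
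\[
\E Y_\star=\E\sum_jc_j^\star\,T_j\one\{J=j\}=\beta\,\E\sum_jc_j^\star a_j=\beta g_\star(q).
\]

We next bound the variance. Only four coefficients are nonzero, and $\E[T_j\mid F_r]\le a_j+\mu$. By Cauchy--Schwarz and $\mu\le g$,
\[
\E X_r^2\le4\,\E\sum_j|c_j^\star|(a_j+\mu)\le4(g+5\mu)\le24g .
\]
The $X_r$ are independent, so their average has variance at most $24g\mu$. Given $F_0$, the $X'_r$ are i.i.d., with mean at most $4\mu$ in absolute value and second moment at most $16\mu$. Their average therefore has second moment at most $16\mu^2+16\mu/M\le32\mu^2$. The two averages are independent, so
\[
\operatorname{Var}Y_\star\le24g\mu+32\mu^2\le56g^2 .
\]

Since $\beta\ge1/25$, Chebyshev's inequality shows that for a large absolute $C$ each group mean is within $\epsilon\beta g/4$ of $\beta g_\star(q)$ with probability at least $3/4$. By Hoeffding's inequality, the median is that close with probability at least $1-e^{-G/8}$. When this holds for both values of $\star$, we use $|\hat f|\le1$ to get
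\[
\Big|\frac{S_\tp}{S_\bt}-\hat f\Big|=\frac{|S_\tp-\hat fS_\bt|}{S_\bt}\le\frac{\epsilon\beta g/2}{3\beta g/4}\le\epsilon .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:size}
Every LSH family has an $(\epsilon,\delta,\mu)$-accurate linear sketch with $O(\Lambda\log(1/\mu))$ counters. An update or a query evaluates $O(\Lambda)$ hash functions.
\end{corollary}
\begin{proof}
Let $G$ be the least odd integer with $G\ge8\log(2/\delta)$. Each block is linear, uses $M+1$ hash functions, and has at most $ML+8/\mu$ counters.
\end{proof}

\subsection{Sampling in Place of Counters}

If linearity is not required, a row can store its sample directly. Row $r$ of the \emph{sampled sketch} has a code $F_r$ and stores one cell $J_r$ drawn from the histogram under $F_r$. The rows are independent. If $W\le2^\ell$ we use \emph{plain codes}, meaning $F=h$ and $\psi(z,z')=\one\{z=z'\}$. Lemma~\ref{lem:code} clearly holds for these too. With $U_r^\star=c^\star_{J_r}(F_r)$, the answer is $\sum_rU^\tp_r/\sum_rU^\bt_r$, or $0$ if the denominator vanishes. Reservoir sampling builds this sketch in one pass, given a running total of the weights.

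\begin{theorem}\label{thm:bits}
For a query of density $g\ge\mu$, the sampled sketch with $R$ rows satisfies
\[
\Pr\big[|\tilde f(q)-\hat f(q)|\le\epsilon\big]\ge1-2\exp\Big(-\frac{Rg\epsilon^2}{40B^2}\Big).
\]
It is thus $(\epsilon,\delta,\mu)$-accurate with $O(\Lambda\log\min\{W,1/\mu\})$ bits. The same tail bound holds for the NWS when its rows are averaged.
\end{theorem}
\begin{proof}
We have $|U_r^\tp|\le|U_r^\bt|\le1$, and Lemma~\ref{lem:code} gives $\E U_r^\star=g_\star(q)$ and $\E(U_r^\bt)^2\le2g$. The same facts hold for the two counters read from a row of the NWS, divided by the total weight.

Put $X_r^\pm=\pm(U_r^\tp-\hat fU_r^\bt)-\epsilon U_r^\bt$. Then $\E X_r^\pm=-\epsilon g$ and $|X_r^\pm|\le3|U_r^\bt|$. So $X_r^\pm$ has variance at most $18g$ and is within $4$ of its mean. Bernstein's inequality gives
\[
\Pr\Big[\sum_rX_r^\pm\ge0\Big]\le\exp\Big(-\frac{R\epsilon^2g^2}{36g+8\epsilon g/3}\Big)\le e^{-Rg\epsilon^2/40}.
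\]
If both sums are negative, then $|\sum_rU_r^\tp-\hat f\sum_rU_r^\bt|<\epsilon\sum_rU_r^\bt$, as required. A row takes $1+\min\{\ell,\lceil\log_2W\rceil\}$ bits.
\end{proof}

In the application of~\cite{nws} the queries are training examples, which suggests measuring the error on queries drawn from the data. In that setting the density can be removed from the statement.

\begin{theorem}\label{thm:avg}
Let $W<\infty$. For every LSH family with $W$ buckets and every dataset, the sampled sketch with plain codes satisfies
\[
\E_{q\sim D}\,\E\big(\tilde f(q)-\hat f(q)\big)^2\le\frac{2B^2W}R .
\]
So $O(B^2\epsilon^{-2}W\log(2W))$ bits give mean squared error $\epsilon^2$.
\end{theorem}
\begin{proof}
Fix $q$. The number $H$ of rows with $U_r^\bt=1$ is binomial with parameters $R$ and $g$. Given these rows, their stored signs are i.i.d.\ with mean $\hat f(q)$. The mean squared error at $q$ is therefore at most
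\[
\E\frac1{\max\{H,1\}}\le\E\frac2{H+1}\le\frac2{(R+1)g}.
\]
Let $\pi_h(q)$ be the fraction of the weight in the bucket $h(q)$, so that $g_\bt(q)=\E_h\pi_h(q)$. Jensen's inequality gives $\E_{q\sim D}[1/g_\bt(q)]\le\E_h\E_{q\sim D}[1/\pi_h(q)]$. The inner expectation is the number of nonempty buckets, which is at most $W$.
\end{proof}

\section{Lower Bounds}

We now show that the sizes in Corollary~\ref{cor:size} and Theorems~\ref{thm:bits} and~\ref{thm:avg} are optimal up to absolute constants.

\begin{theorem}\label{thm:lower}
Let $3\le W\le\infty$ and $K=\min\{W-2,\lfloor1/(8\mu)\rfloor\}$. There is a coordinate sampling family with $W$ buckets for which every $(\epsilon,\delta,\mu)$-accurate sketch needs at least
\[
2^{-14}\Lambda\log_2(2K)=\Omega\big(\Lambda\log\min\{W,1/\mu\}\big)
\]
bits, even on unweighted two-point datasets. Every $(\epsilon,\delta,\mu)$-accurate linear sketch for this family needs at least the same number of real counters.
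\end{theorem}

The second claim uses the real weights allowed in our datasets. Some such condition is needed, since on a finite domain one real counter can encode a whole vector of integer counts.

\subsection{An Information Inequality}

Fix an integer $K\ge1$ and numbers $0<\lambda\le1/(2K)$ and $0<\theta\le1$. Let $V_j=(b_j,s_j)$, for $j\in[m]$, be independent and uniform on $[K]\times\{\pm1\}$. Given $V$, draw the symbols $Q_j\in[K]\cup\{\bot\}$ independently with
\[
\Pr[Q_j=b\mid V]=\lambda\big(1+\theta s_j\one\{b=b_j\}\big)\qquad(b\in[K]),
\]
and put the remaining probability on $\bot$. The marginal law $P_0$ of $Q_j$ gives mass $\lambda$ to each $b\in[K]$. Let $Q^0\sim P_0^m$ be independent of everything else.

\begin{lemma}\label{lem:info}
Let $\Pi$ be conditionally independent of $Q$ given $V$. Suppose that a randomized test accepts $(\Pi,Q)$ with probability at least $1-2\delta$, and accepts $(\Pi,Q^0)$ with probability at most $2\delta$. Then
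\[
I(\Pi;V)\ge\frac{\log(2K)\log(1/\delta)}{64\lambda\theta^2}.
\]
\end{lemma}
\begin{proof}
We start with one coordinate. Let $\nu$ be any law for $V_j$, let $P_\nu$ be the resulting law of $Q_j$, and let $\nu_0$ be uniform. With $\Delta_b=\nu(b,+1)-\nu(b,-1)$, we have $P_\nu(b)-\lambda=\lambda\theta\Delta_b$. Bounding relative entropy by the $\chi^2$ divergence, and using Cauchy--Schwarz and $K\lambda\le1/2$,
\begin{equation}\label{eq:out}
\KL(P_\nu\|P_0)\le\lambda\theta^2\sum_b\Delta_b^2+\frac{\lambda^2\theta^2(\sum_b\Delta_b)^2}{1-K\lambda}
\le2\lambda\theta^2\sum_b\Delta_b^2\le4\lambda\theta^2\|\nu-\nu_0\|_2^2 .
\end{equation}

Put $u_0=1/(2K)$ and $\varphi(u)=u\log(u/u_0)-u+u_0$, so that $\KL(\nu\|\nu_0)=\sum_v\varphi(\nu(v))$. By Taylor's formula,
\[
\frac{\varphi(u)}{(u-u_0)^2}=\int_0^1\frac{1-r}{u_0+r(u-u_0)}\,dr .
\]
This decreases in $u$, so on $[0,1]$ it is at least $\varphi(1)=\log(2K)-1+\frac1{2K}$. We have $\varphi(1)\ge\frac14\log(2K)$, because $(1-e^{-x})/x$ is decreasing and is below $3/4$ at $x=\log2$. Together with~\eqref{eq:out}, this gives
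\[
\KL(P_\nu\|P_0)\le\kappa\,\KL(\nu\|\nu_0),\qquad\kappa=\frac{16\lambda\theta^2}{\log(2K)} .
\]
Averaging over conditional laws, $I(U;Q_j)\le\kappa I(U;V_j)$ whenever $U$ and $Q_j$ are conditionally independent given $V_j$.

The pairs $(V_j,Q_j)$ are independent, and $Q_{<j}$ is obtained from $V_{<j}$ using independent noise. Hence
\[
I(\Pi;Q)=\sum_jI(\Pi,Q_{<j};Q_j)\le\sum_jI(\Pi,V_{<j};Q_j)\le\kappa\sum_jI(\Pi,V_{<j};V_j)=\kappa I(\Pi;V).
\]
On the other hand, $I(\Pi;Q)$ is the relative entropy of $(\Pi,Q)$ with respect to $(\Pi,Q^0)$. Applying the test to both, and using $\delta\le1/8$,
\[
I(\Pi;Q)\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac12\log\frac3{8\delta}\ge\frac14\log\frac1\delta .\qedhere
\]
\end{proof}

\subsection{Bits and Counters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda=4\mu$, $\theta=8\epsilon$ and $m=\lceil32(\epsilon\mu)^{-2}\log(8/\delta)\rceil$. Use coordinate sampling over the alphabet $[K]\cup\{\bot,\circ\}$. For $s=\pm1$, let $x^s(V)$ be the string whose $j$th symbol is $b_j$ if $s_j=s$, and $\circ$ otherwise. It carries the label $s$.

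\medskip\noindent\textbf{The test:} Let $V=V^1,V^2,\dots$ be finitely many independent copies of $V$. Fix $\alpha_r\ge0$ with $\sum_r\alpha_r=1$ and $\alpha_1\ge1/2$. Consider the dataset that gives weight $\alpha_r/2$ to each of $x^\pm(V^r)$. The kernel value $k(x^s(V),Q)$ has mean $\lambda(1+s\theta)/2$. If $V$ is replaced by another copy, or $Q$ by $Q^0$, the mean is $\lambda/2$. Therefore
\[
\E g_\bt(Q)=\E g_\bt(Q^0)=2\mu,\qquad\E g_\tp(Q)=2\mu\alpha_1\theta,\qquad\E g_\tp(Q^0)=0 .
\]
Each of these four random quantities is an average over $j$ of i.i.d.\ terms in $[-1,1]$. For either query, Hoeffding's inequality puts both $g_\tp$ and $g_\bt$ within $\epsilon\mu/4$ of their means with probability at least $1-\delta/2$.

We also allow extra points that carry at most an $\epsilon\mu/8$ fraction of the total weight. They move $g_\tp$ and $g_\bt$ by at most a further $\epsilon\mu/4$. On the event above, the density then exceeds $\mu$, and $\hat f$ differs from the ratio of the two means by at most $\epsilon\mu/g_\bt<\epsilon$. Since $\alpha_1\theta\ge4\epsilon$, we get $\hat f(Q)>3\epsilon$ for the first query and $\hat f(Q^0)<\epsilon$ for the second. Our test accepts when $\tilde f>2\epsilon$. Its error probability is at most $3\delta/2$ in each case. For these parameters the bound in Lemma~\ref{lem:info} is
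\[
I_0=2^{-14}\Lambda\log(2K).
\]

\noindent\textbf{Bits:} Take $\alpha_1=1$, no extra points, and $\Pi=(\omega,S)$. If $S$ has $n$ bits, then $I_0\le I(\Pi;V)=I(S;V\mid\omega)\le n\log2$.

\medskip\noindent\textbf{Counters:} Let $\mathcal U$ be the finite set of strings with a label $\pm1$. A dataset on $\mathcal U$ is a nonzero nonnegative vector $w\in\mathbb R^{\mathcal U}$, and its summary is $\Phi_\omega w$ for a matrix $\Phi_\omega$ with $n$ rows. Let $e(V)$ be the indicator vector of the two labelled points $x^\pm(V)$, and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^{\mathcal U}$. Fix $\tau>0$ so small that
\[
\tau|\mathcal U|\le\epsilon\mu/8\qquad\text{and}\qquad\Pr[\|\zeta\|_\infty>1/\tau]\le\delta/2 .
\]
For an integer $T$, independent copies $V^1,\dots,V^T$, and $1\le t\le T$, put
\[
w^t=\sum_{r=t}^T2^{-r}e(V^r)+2^{-T}(\tau\one+\tau^2\zeta).
\]
The term $r=t$ carries at least half of the weight of the sum over $r$. If $\|\zeta\|_\infty\le1/\tau$, the last term is nonnegative and carries at most an $\epsilon\mu/8$ fraction of the total weight. So the test applies to $\Pi=(\omega,\Phi_\omega w^t)$, with $V^t$ in the role of $V$, and errs with probability at most $2\delta$. (On vectors that are not summaries of a dataset, the answer may be arbitrary.) Lemma~\ref{lem:info} gives $I(\Phi_\omega w^t;V^t\mid\omega)\ge I_0$.

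The difference $w^1-w^t$ is a function of $V^{<t}$, and $V^{<t}$ is independent of $(\omega,V^t,w^t)$. By the chain rule,
\begin{equation}\label{eq:chain}
I(\Phi_\omega w^1;V^1,\dots,V^T\mid\omega)=\sum_{t=1}^TI(\Phi_\omega w^t;V^t\mid\omega)\ge TI_0 .
\end{equation}

For an upper bound, fix $\omega$. The vector $\Phi_\omega w^1$ is determined by the inner products of $w^1$ with an orthonormal basis of the row space of $\Phi_\omega$. There are at most $n$ of them. Up to a constant shift, each is the sum of a signal of absolute value at most $\|\sum_r2^{-r}e(V^r)\|_2\le\sqrt2$ and its own independent Gaussian noise of variance $4^{-T}\tau^4$. The capacity formula for the Gaussian channel bounds the left side of~\eqref{eq:chain} by
\[
\frac n2\log\big(1+2\cdot4^T\tau^{-4}\big).
\]
The number $\tau$ does not depend on $T$. Dividing by $T$ and letting $T\to\infty$ gives $n\log2\ge I_0$.

The asymptotic form of the bound follows from $2K\ge\max\{2,\frac18\min\{W,1/\mu\}\}$.
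\end{proof}

\begin{corollary}\label{cor:rows}
In the worst case over LSH families, the NWS needs $\Theta(\Lambda)$ rows to be $(\epsilon,\delta,\mu)$-accurate, with the best way of reading its counters. No sketch whose number of bits or linear counters depends only on $B,\epsilon,\delta$ and $W\ge3$ is accurate for all families at all queries of positive density.
\end{corollary}
\begin{proof}
The upper bound is in Theorem~\ref{thm:bits}. For $W=3$ the NWS is linear with $6R$ counters, so Theorem~\ref{thm:lower} gives $R=\Omega(\Lambda)$. For the last claim, let $\mu\to0$.
\end{proof}

\begin{corollary}\label{cor:kde}
Let $\epsilon,\delta,\mu$ be below a small absolute constant. Consider linear sketches that estimate any density $g\ge\mu$ within a factor $1\pm\epsilon$ with probability $1-\delta$. In the worst case over LSH families, the optimal number of counters is $\Theta(\epsilon^{-2}\mu^{-1}\log(1/\mu)\log(1/\delta))$.
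\end{corollary}
\begin{proof}
For the upper bound, return $S_\bt/\beta$ in the proof of Theorem~\ref{thm:main}. For the lower bound, let $g'$ be the density of $q$ under the weights $w_i(2+y_i)$. Then $g'\ge g/3$ and $\hat f=(2+\E_Dy)\,g'/g-2$. Two density sketches, with two more counters for $\E_Dy$, thus form a $(7\epsilon,2\delta,3\mu)$-accurate linear sketch for $B=1$. Apply Theorem~\ref{thm:lower} with $W=\infty$.
\end{proof}

\subsection{Queries Drawn from the Data}

\begin{theorem}\label{thm:avglower}
Let $3\le W<\infty$ and $\epsilon\le B/100$. For some LSH family with $W$ buckets, every sketch with $\E_{q\sim D}\E(\tilde f(q)-\hat f(q))^2\le\epsilon^2$ for all $D$ needs $\Omega(B^2\epsilon^{-2}W\log W)$ bits.
\end{theorem}
\begin{proof}
Take $K=\lfloor(W-1)/2\rfloor$, $\lambda=1/(2K)$ and $\theta=100\epsilon$. Form $\bar Q$ and $\bar Q^0$ from $Q$ and $Q^0$ by replacing each $\bot$ with an independent uniform choice among $K$ new symbols. Together with $\circ$, the alphabet has $2K+1\le W$ symbols. Let $D(V)$ have four parts of weight $1/4$: the labelled points $x^+(V)$ and $x^-(V)$, the conditional law of $\bar Q$ given $V$, and the law of $\bar Q^0$. The last two parts have label $0$.

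In those two parts, every symbol has probability at most $2\lambda$ at each coordinate. They therefore contribute between $0$ and $\lambda$ to the density of any query. As $m\to\infty$, the contribution of $x^\pm(V)$ to the density of $\bar Q$ or $\bar Q^0$ tends to $\lambda/4$ in probability. Likewise $g_\tp(\bar Q)\to\lambda\theta/4$ and $g_\tp(\bar Q^0)\to0$. Since $\theta/5=20\epsilon$, for large $m$ each of the events $\hat f(\bar Q)>19\epsilon$ and $\hat f(\bar Q^0)<\epsilon$ has probability at least $15/16$.

Each query law makes up a quarter of $D(V)$, so the mean squared error under it is at most $4\epsilon^2$. The error thus exceeds $8\epsilon$ with probability at most $1/16$. Consider the test that replaces the symbols $\bot$ as above and accepts when $\tilde f>10\epsilon$. It satisfies Lemma~\ref{lem:info} with $\Pi=(\omega,S)$ and $\delta=1/16$. Hence $I(S;V\mid\omega)=\Omega(K\log(2K)/\epsilon^2)$.
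\end{proof}

\section{Related Works}

\textbf{Kernel Sketches:} The closest works are the NWS~\cite{nws} and RACE~\cite{race}. Corollaries 1 and 2 of~\cite{race} give $O(\Lambda W)$ and $O(\Lambda/\mu)$ counters for density estimation, with $B=1$. They carry over to regression by the reduction in Corollary~\ref{cor:kde}. In particular, the sufficiency of $O(\Lambda)$ rows for the NWS is essentially contained in that work. Hashing-based estimators~\cite{cs,biw} aim at fast queries, and they store data points. For the related problem of softmax attention, nearly tight bounds are now known~\cite{lak,chen}. Those concern a different kernel and depend on the dimension. Our lower bounds use high-dimensional instances, so they leave room for such dimension-dependent savings.

\medskip\noindent\textbf{Sampling:} The sampled sketch combines known ideas: a separate subsample for each hash table~\cite{biw}, short hash values~\cite{lk}, and signs that cancel accidental collisions~\cite{ccf}. Linear $\ell_1$ sampling by random rescaling is due to the precision sampling line of work~\cite{ako,jw}. Used as black boxes, those samplers would also give a size nearly linear in $1/\mu$, with further logarithmic factors to control their bias. Our dictionary is a Cauchy sketch~\cite{indyk} written as a LePage series~\cite{lwz}, which makes the acceptance probability $\beta$ independent of the data. The correction from uncompressed rows follows the principle of multilevel Monte Carlo~\cite{giles}. These two steps together give the optimal size.

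\medskip\noindent\textbf{Lower Bounds:} Lemma~\ref{lem:info} follows the method of Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps}, who combine a test against independence with a strong data processing inequality. Our channel is chosen so that its contraction coefficient yields the factors $\epsilon^2$, $\mu$ and $1/\log(2K)$ at once. Related bounds on bits are known for set intersection~\cite{psw}, and a similar logarithm appears in one-way sparse disjointness~\cite{dks}. The passage from bits to real counters borrows geometric superposition from Do Ba, Indyk, Price and Woodruff~\cite{dipw}, and the Gaussian channel argument from Price and Woodruff~\cite{pw}.

\section{Conclusion}

Over all LSH kernels, a linear sketch of the Nadaraya--Watson estimator needs $\Theta(\Lambda\log(1/\mu))$ counters. With $W\ge3$ buckets, an unrestricted sketch needs $\Theta(\Lambda\log\min\{W,1/\mu\})$ bits. These bounds replace~\eqref{eq:claim}, and a guarantee free of the density survives for queries drawn from the data.

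The lower bounds are for the worst LSH family, so particular kernels, including those with $W=2$, may admit smaller sketches. As a function of $W$, the number of counters is determined when $W\ge3$ is constant and when $W\ge\mu^{-c}$ for a fixed $c>0$. We leave the range between these open. We have not optimized the constants in Theorem~\ref{thm:main}, and they are large.

\end{document}
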